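# Train-Time Perturbations Square the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is train-and-test robust if it can be trained on adversarially perturbed inputs and still compete with the best hypothesis on adversarially perturbed test inputs. A test-robust learner that works for every distribution can be made train-and-test robust, with a guarantee that is linear in its approximation ratio. Efficient learners, however, usually need a particular input distribution, and the train-time adversary destroys that distribution.

We determine the resulting computational price. Let $\rho$ be the train-time radius divided by the test-time radius. For Euclidean perturbations, a known log-concave marginal and **any** class of classifiers, we efficiently convert a statistical query learner with ratio $C$ on clean inputs into a train-and-test robust learner with ratio $\widetilde O(C+C^2\rho)$. The conversion also applies to regression. Under the Learning with Errors assumption, the bound is tight up to the logarithmic factor: on Gaussian inputs, some class is efficiently test-robustly learnable with ratio $C$, while every polynomial-time train-and-test robust learner has ratio $\Omega(C+C^2\rho)$, in every $\ell_q$ norm. Finally, we show that no black-box conversion works for all sample-based learners.

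## 1. Introduction

An adversary who can make small changes to inputs has two opportunities to attack a learning system. It can perturb the inputs on which the system is tested (Szegedy et al., 2014). It can also perturb every input on which the system is trained, leaving the labels intact (Tao et al., 2021).

Awasthi, Balakrishnan and Vijayaraghavan (2022), henceforth ABV, introduced a model with both attacks. Training inputs move by at most $\delta_1$ and test inputs by at most $\delta_2$. The learner is compared with $\eta(\delta_2)$, the least robust loss in a class $H$ at radius $\delta_2$. ABV showed that the two kinds of robustness are aligned. If an algorithm minimizes robust loss to within a factor $C$ on *every* distribution, then running it on the corrupted data gives robust loss at most $C\eta(2\delta_1+\delta_2)$.

This translation does not apply to most efficient learners. They tolerate arbitrary labels, but need inputs that are, say, Gaussian, and corrupted inputs are not Gaussian. For this reason ABV obtained their result on Gaussian halfspaces by modifying and reanalyzing one particular algorithm. They also noted that their general claim gives no translation for an arbitrary algorithm.

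**Question:** *Can an efficient learner that relies on its input distribution always be made train-and-test robust, and what happens to its approximation ratio?*

**Our Contributions.** We answer the question for statistical query (SQ) learners under Euclidean perturbations. These learners use the data only through approximate averages (Kearns, 1998), as moment methods and stochastic convex optimization can (Feldman et al., 2017). The answer is yes, and the ratio is squared. Throughout, $\rho=\delta_1/\delta_2$.

**A general conversion.** Suppose that the clean inputs have a known log-concave distribution and that $H$ has an SQ learner with ratio $C$ and inverse-polynomial tolerance. For binary or multiclass classification, Theorem 5 gives a train-and-test robust learner with ratio

$$O\Big(C+C^2\rho\sqrt{\log (n/\varepsilon)}\Big)$$

and polynomial overhead. The conversion needs no knowledge of $H$. A similar bound holds for regression with squared loss.

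A natural first attempt is to add Gaussian noise of scale $\sigma$ to the training inputs and then denoise them. This leaves the marginal wrong by about $\delta_1/\sigma$ in total variation, and it adds about $\sigma\eta/\delta_2$ to the label noise. Even for a learner that tolerates outliers, balancing these terms gives only $\sqrt{\rho\eta}$, which is not a bounded multiple of $\eta$.

Our conversion removes the error in the marginal. It fills the gaps in the data with synthetic inputs labeled by the current hypothesis. We cannot sample the completed distribution, but we can answer statistical queries about it. The error caused by the gaps is then proportional to the current loss, so repeating the process makes it contract.

**The square is necessary.** Theorem 9 gives a class that is test-robustly learnable on Gaussian inputs with ratio $C$, by an efficient SQ algorithm. Under Learning with Errors (LWE), every polynomial-time train-and-test robust learner for it has ratio $\Omega(C+C^2\rho)$. This holds in every $\ell_q$ norm, and it covers improper and non-SQ algorithms. Exhaustive search achieves ratio $O(1+\rho)$ on the same class. So the linear translation of ABV fails for efficient distribution-specific learners, and the obstruction is computational.

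**No conversion works for all learners.** Theorem 13 shows that some access to the learner's structure is needed. If a conversion can only submit data sets and inspect the outputs, then an arbitrarily small inverse-polynomial train-time perturbation can reduce it to random guessing.

**Comparison to related work.** Tao et al. (2021, 2022) show that adversarial training with a sufficiently large radius defends against train-time perturbations. Like the general claim of ABV, these results assume that robust loss can be minimized on the corrupted distribution. The recent sample complexity bounds of Montasser (2026) and Hanneke and Shaeiri (2026) also use a robust minimization oracle.

Lange and Vasilyan (2025) and Lange, Marcussen and Vasilyan (2026) give test-robust learners based on polynomial regression, trained on unperturbed inputs. Klivans et al. (2025) handle outliers for classes with low-degree approximations. Closest in spirit to our upper bound is the work of Pittas and Pensia (2025), who show that stability-based estimators designed for outliers also tolerate Wasserstein perturbations. We know of no earlier conversion for arbitrary classes that preserves a multiplicative guarantee under train-time perturbations of a fixed marginal.

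Several ingredients of the conversion are known:

- Gaussian noise gives test-time robustness (Lecuyer et al., 2019; Cohen et al., 2019), and medians extend this to regression (Chiang et al., 2020). We claim no novelty for this step.
- Noising followed by denoising is the purification of Nie et al. (2022).
- Our query estimator has the doubly robust form of Robins et al. (1994).
- Changing labels so as to keep the marginal fixed is the idea behind distribution-specific agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010).

Bubeck et al. (2019) and Degwekar et al. (2019) use cryptography to separate test-robust learning from ordinary learning. Our lower bound separates train-and-test robust learning from test-robust learning, with a standard Gaussian marginal. It uses the LWE techniques of Applebaum et al. (2009) and Goldwasser et al. (2010).

## 2. Preliminaries and Definitions

Inputs lie in $\mathbb R^n$ and labels in $\mathcal Y\subseteq[0,1]$. We treat two tasks together:

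- **Classification:** $\mathcal Y$ is finite, $\ell(a,y)=\mathbf 1[a\ne y]$, and $p=1$.
- **Regression:** $\mathcal Y=[0,1]$, $\ell(a,y)=(a-y)^2$, and $p=2$.

In both cases $\ell$ is symmetric, takes values in $[0,1]$, and satisfies

$$\ell(a,c)\le 2\ell(a,b)+2\ell(b,c).\tag{1}$$

Hypotheses are Borel functions, and measures are completed where necessary. For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$. The norm is Euclidean unless another is specified. An efficient learner must output an efficiently evaluable hypothesis.

### 2.1. Definition of Robustness

For a distribution $P$ on labeled examples and a class $H$, let

$$L_P(h)=\mathbb E_P\,\ell(h(x),y),\qquad R_P(h,\delta)=\mathbb E_P\sup_{\|u\|\le\delta}\ell(h(x+u),y),\qquad \eta_P(\delta)=\inf_{h\in H}R_P(h,\delta).$$

We call $\widetilde P$ a *$\delta_1$-corruption* of $P^*$ if there is a coupling with $(x,y)\sim P^*$, $(\widetilde x,y)\sim\widetilde P$ and $\|x-\widetilde x\|\le\delta_1$ almost surely. This is the $W_\infty$ model of ABV, with perturbations applied to the inputs.

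**Definition 1 (Train-and-test robustness)** *A learner is $(\delta_1,\delta_2)$-robust for $(H,\mu)$, with ratio $K$ and error $\varepsilon$, if the following holds. For every $P^*$ with input marginal $\mu$, given i.i.d. samples from any $\delta_1$-corruption of $P^*$, it outputs $\widehat h$ with*

$$\mathbb E\,R_{P^*}(\widehat h,\delta_2)\le K\,\eta_{P^*}(\delta_2)+\varepsilon .$$

*When $\delta_1=0$ we call the learner test-robust.*

ABV ask for success with probability $2/3$. Markov's inequality gives this at the cost of a factor of 3, and our lower bounds apply to both versions.

**Definition 2 (SQ learner)** *An SQ oracle for $P$ with tolerance $\tau$ answers a query $\phi:\mathbb R^n\times\mathcal Y\to[-1,1]$ with any number within $\tau$ of $P(\phi)$. An SQ learner for $(H,\mu)$ has ratio $C\ge1$ and error $\varepsilon$ if, for every $P$ with marginal $\mu$ and every such oracle, its output $g$ satisfies*

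$$\mathbb E\,L_P(g)\le C\,\eta_P(\delta_2)+\varepsilon .$$

This requirement is weak. A test-robust learner with ratio $C$ meets it. So does an ordinary agnostic learner with loss $C\inf_H L_P+\varepsilon$.

### 2.2. Population setting: from input perturbations to label noise

Fix $\sigma>0$. For $z\in\mathbb R^n$, let $\mu_z$ be the probability measure proportional to $e^{-\|v-z\|^2/2\sigma^2}\mu(dv)$. Define a random map $\mathsf{Pur}(x)$ by drawing $z\sim N(x,\sigma^2I)$ and returning a sample from $\mu_z$.

If $x\sim\mu$, then $\mu_z$ is the conditional law of $x$ given $z$. Hence $\mathsf{Pur}(x)\sim\mu$. For $\mu=N(0,I)$ we have $\mu_z=N\big(\frac{z}{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$.

Let $Q$ and $\widetilde Q$ be obtained from $P^*$ and $\widetilde P$ by applying $\mathsf{Pur}$ to the input. The distribution $Q$ has the right marginal, while $\widetilde Q$ is the one we can sample. The standard analysis of the Gaussian mechanism shows that they are multiplicatively close.

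**Lemma 3** *Let $0<\kappa\le1$, $0<\xi\le1/4$ and $\sigma\ge3\delta_1\sqrt{\ln(1/\xi)}/\kappa$. For every event $E$,*

$$\widetilde Q(E)\le e^\kappa Q(E)+\xi\qquad\text{and}\qquad Q(E)\le e^\kappa\widetilde Q(E)+\xi.\tag{2}$$

**Proof** Condition on $(x,\widetilde x,y)$ and put $a=\|x-\widetilde x\|/\sigma$, which we may assume is positive. Under either of $N(x,\sigma^2I)$ and $N(\widetilde x,\sigma^2I)$, the log-likelihood ratio against the other has law $N(a^2/2,a^2)$. Since $a^2\le\kappa$, it exceeds $\kappa$ with probability at most $e^{-\kappa^2/8a^2}\le\xi$. This proves both inequalities for $z$. They are preserved by sampling from $\mu_z$ and by averaging over $(x,\widetilde x,y)$. ■

The next lemma is the main step. It completes $\widetilde Q$ to a distribution whose marginal is exactly $\mu$, using a hypothesis $g$ to label the missing mass.

**Lemma 4 (Completion)** *Assume (2). For every hypothesis $g$ there is a distribution $Q_g$ with marginal $\mu$ that has the following properties. First, for every query $\phi$,*

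$$\Big|Q_g(\phi)-\mathbb E_\mu\,\phi(x,g(x))-e^{-\kappa}\,\mathbb E_{\widetilde Q}\big[\phi(x,y)-\phi(x,g(x))\big]\Big|\le2\xi.\tag{3}$$

*Second, with $\Delta=2\kappa L_Q(g)+\xi$, every hypothesis $h$ satisfies*

$$R_{Q_g}(h,\delta_2)\le2R_Q(h,\delta_2)+2\Delta,\qquad L_Q(h)\le2L_{Q_g}(h)+2\Delta.\tag{4}$$

**Proof** Let $\nu=\min(Q,e^{-\kappa}\widetilde Q)$, where the minimum is taken on densities, and let $\pi=Q-\nu\ge0$. Let $\pi^g$ be the image of $\pi$ under $(x,y)\mapsto(x,g(x))$. Define

$$Q_g=\nu+\pi^g .$$

Relabeling does not change input marginals. So $Q_g$ is a probability distribution with the same marginal as $\nu+\pi=Q$, namely $\mu$.

Write $\phi^g(x,y)=\phi(x,g(x))$. Then

$$Q_g(\phi)=\nu(\phi)+\pi(\phi^g)=Q(\phi^g)+\nu(\phi-\phi^g).$$

The first inequality in (2) shows that the nonnegative measure $e^{-\kappa}\widetilde Q-\nu=e^{-\kappa}(\widetilde Q-e^\kappa Q)_+$ has mass at most $\xi$. Since $|\phi-\phi^g|\le2$, this proves (3).

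Next,

$$\pi=(Q-e^{-\kappa}\widetilde Q)_+\le(1-e^{-2\kappa})\,Q+e^{-2\kappa}(Q-e^\kappa\widetilde Q)_+ .$$

By the second inequality in (2), the last measure has mass at most $\xi$. Therefore $\int\ell(g(x),y)\,d\pi\le\Delta$.

The distributions $Q$ and $Q_g$ share the part $\nu$. On the part $\pi$, inequality (1) gives

$$\sup_{\|u\|\le\delta_2}\ell(h(x+u),g(x))\le2\sup_{\|u\|\le\delta_2}\ell(h(x+u),y)+2\ell(g(x),y),$$

$$\ell(h(x),y)\le2\ell(h(x),g(x))+2\ell(g(x),y).$$

Integrating these two inequalities proves (4). ■

The distortion $\kappa$ enters (4) only through the product $\kappa L_Q(g)$. It therefore has to be small compared with $1/C$, but not compared with the tolerance or the final loss.

## 3. Computationally efficient train-and-test-robust learning for every class

We assume that we can sample from $\mu$ and $\mu_z$, and that we know $B$ with $\mu(\|x\|>B)\le\varepsilon$. For the Gaussian, both assumptions are immediate.

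**Theorem 5** *Let $\mu$ have a log-concave density, let $H$ be any class, and let $\delta_1\ge0$, $\delta_2>0$ and $\varepsilon,\tau\in(0,1/2)$. Suppose that $\mathsf A$ is an SQ learner for $(H,\mu)$ with ratio $C$ and error $\varepsilon$, making at most $k$ queries of tolerance $\tau$. Then the algorithm in Figure 1 is $(\delta_1,\delta_2)$-robust with error $32\varepsilon$ and ratio*

$$O\bigg(C\Big(1+C\rho\sqrt{\log\tfrac{C}{\tau\varepsilon}}\Big)^{p}\bigg).$$

*It runs $\mathsf A$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times and uses $O(k\tau^{-2}\log(k/\varepsilon)\log(1/\varepsilon))$ corrupted examples. Its remaining work is polynomial in $n$, $k$, $1/\tau$, $\log(1/\varepsilon)$, $\log(2+B/\delta_2)$ and the costs of sampling and evaluation.*

---

**CONVERT**$(\mathsf A,\widetilde P,\delta_1,\delta_2,\varepsilon)$

**Input:** an SQ learner $\mathsf A$ and an oracle for samples from $\widetilde P$.

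1. Let $g_0$ be a constant hypothesis.
2. For $t=0,\dots,T-1$, run $\mathsf A$ and call its output $g_{t+1}$. Answer each query $\phi$ with the average of $m$ independent copies of
$$\phi(x^\circ,g_t(x^\circ))+e^{-\kappa}\big[\phi(x',y)-\phi(x',g_t(x'))\big],$$
where $x^\circ\sim\mu$, $(\widetilde x,y)\sim\widetilde P$ and $x'=\mathsf{Pur}(\widetilde x)$.
3. Draw and fix independent random seeds $r_1,\dots,r_N$ for $\mathsf{Pur}$.
4. **Output:** $\widehat h(x)=\operatorname{median}_{i\le N}\ g_T(\mathsf{Pur}([x];r_i))$, where $[x]$ is a nearest point of the grid $(\delta_2/\sqrt n)\mathbb Z^n$.

*Figure 1: Iterative completion.*

---

**Parameter Settings.** We take

$$\kappa=\frac1{24C},\qquad \xi=\min\Big\{\frac\tau4,\frac{\varepsilon}{6C}\Big\},\qquad \sigma=8\delta_2+\frac{3\delta_1}{\kappa}\sqrt{\ln(1/\xi)},\qquad T=\lceil\log_2(1/\varepsilon)\rceil .$$

With sufficiently large constants, we take $m=O(\tau^{-2}\log(k/\varepsilon))$ and an odd $N=O(n\log(2+n+nB/\delta_2)+\log(1/\varepsilon))$.

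The proof has three parts. The first shows that the iteration learns $Q$, although it never sees a sample from $Q$.

**Lemma 6 (Contraction)** $\ \mathbb E\,L_Q(g_T)\le8C\,\eta_Q(\delta_2)+9\varepsilon$.

**Proof** Condition on $g=g_t$. By (3), the mean of each answer is within $2\xi\le\tau/2$ of $Q_g(\phi)$. The summands are fresh and bounded by 3. By Hoeffding's inequality, all answers in the round are within $\tau$ of their values under $Q_g$, except with probability $\varepsilon$.

Consider the oracle that gives these answers but replaces any inaccurate one by the exact value. It is a valid oracle for $Q_g$, and it produces the same run except with probability $\varepsilon$. Since $Q_g$ has marginal $\mu$, Definition 2 and (4) give

$$\begin{aligned}
\mathbb E[L_Q(g_{t+1})\mid g]&\le2\big(C\eta_{Q_g}(\delta_2)+\varepsilon\big)+2\Delta+\varepsilon\\
&\le4C\eta_Q(\delta_2)+6C\Delta+3\varepsilon\\
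&\le\tfrac12L_Q(g)+4C\eta_Q(\delta_2)+4\varepsilon .
\end{aligned}$$

Iterating from $L_Q(g_0)\le1$ proves the lemma. ■

The second part is the usual smoothing argument, made uniform over test inputs.

**Lemma 7 (Test-time robustness)** $\ \mathbb E[R_{P^*}(\widehat h,\delta_2)\mid g_T]\le\frac{10}3L_Q(g_T)+2\varepsilon$.

The third part is the only one that uses log-concavity. The map $\mathsf{Pur}$ can move a point by about $\sigma\sqrt n$, far beyond the radius at which a competitor is robust. Nevertheless, the cost to the competitor does not depend on $n$.

**Lemma 8 (Cost of purification)** *For every hypothesis $h$ and every $\delta>0$,*

$$R_Q(h,\delta)\le4\,(5+4\sigma/\delta)^p\,R_{P^*}(h,\delta).$$

Lemmas 7 and 8 are proved in Appendix A.

**Proof of Theorem 5** Lemmas 6, 7 and 8 give

$$\mathbb E\,R_{P^*}(\widehat h,\delta_2)\le27C\eta_Q(\delta_2)+32\varepsilon\le108\,C\,(5+4\sigma/\delta_2)^p\,\eta_{P^*}(\delta_2)+32\varepsilon .$$

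Here $\sigma/\delta_2=8+72C\rho\sqrt{\ln(1/\xi)}$. The resource bounds can be read off Figure 1. ■

In particular, suppose that a class has a constant-factor agnostic SQ learner with complexity $\operatorname{poly}(n,1/\varepsilon)$. Then it has a constant-factor train-and-test robust learner with polynomial complexity whenever $\delta_1\le\delta_2/\sqrt{\log(n/\varepsilon)}$.

## 4. A matching computational lower bound

In this section and the next, the marginal is standard Gaussian and the labels are $\pm1$. We use LWE (Regev, 2009) with a superpolynomial modulus.

**Assumption (LWE).** There are primes $M=M(k)$ with $k^{\omega(1)}\le M\le2^k$, and efficiently samplable distributions $\chi$ on the integers in $[-k,k]$, with the following property. For uniform $r\in\mathbb Z_M^k$, polynomially many samples $(b,\langle b,r\rangle+e)$, with $b$ uniform and $e\sim\chi$, are computationally indistinguishable from uniform.

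"Negligible" means $k^{-\omega(1)}$. A polynomial-time learner reads polynomially many bits of each coordinate. We can simulate these bits with negligible error, so we describe the reduction using real numbers.

**Theorem 9** *Assume LWE. Let $C\ge C_0$ and $\rho\ge0$ be efficiently computable and polynomially bounded in $k$, where $C_0$ is an absolute constant. There are a class $H$ of efficiently computable classifiers in dimension $\operatorname{poly}(k)$, an inverse-polynomial $\delta_2$, and $\delta_1=\rho\delta_2$, such that the following hold in every $\ell_q$ norm, $1\le q\le\infty$.*

1. *A polynomial-time SQ algorithm with inverse-polynomial tolerance is test-robust for $H$ with ratio $C$ and error $0$, at every radius.*
2. *There is a distribution over pairs $(P^*,\widetilde P)$, where $\widetilde P$ is a $\delta_1$-corruption of $P^*$ and*
$$\eta_{P^*}(\delta_2)=O\Big(\frac1{C+C^2\rho}\Big),$$
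*on which the output of every polynomial-time learner satisfies $L_{P^*}(\widehat h)\ge1/4$ with probability $1-o(1)$.*

*Hence every polynomial-time $(\delta_1,\delta_2)$-robust learner with error at most $1/8$ has ratio $\Omega(C+C^2\rho)$.*

The labels in our construction are pseudorandom except for a bias of size $\beta\approx1/C$, which encodes the secret key. Erasing the bias by changing labels costs about $\beta$. However, the bias oscillates along one coordinate with period $\lambda$, so it can also be erased by moving inputs a distance $\beta\lambda$. Such a move changes the sign of the bias with probability about $\beta$. That sign in turn affects the label with probability $\beta$. The benchmark therefore pays only about $\beta^2$.

**The class.** Let $n=k^3$. For an absolute constant $\gamma>0$, fix a code $\mathcal C\subseteq\{0,1\}^n$ with at least $2^{\gamma n}$ words that is efficiently encodable and efficiently decodable from $\gamma n$ errors (Justesen, 1972). Set

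$$\beta=\frac4{\gamma C},\qquad\lambda=\frac\beta n,\qquad\delta_2=\frac{\beta^2}{n\max(\rho,\beta)},$$

and choose $C_0$ so that $\beta\le1/10$.

An input is $(x_0,x_1,\dots,x_n,v,t)\in\mathbb R^{n+3}$. Let $\Phi$ be the Gaussian distribution function. For $s\in\mathcal C$, define

$$a_i=\lfloor M\Phi(x_i)\rfloor\quad(1\le i\le n),\qquad \varphi_s=\Phi(x_0)-\frac{\langle a,s\rangle}M \bmod 1,\qquad j(v)=\lceil n\Phi(v)\rceil .$$

The *phase* $\varphi_s$ is uniform on $[0,1)$ and independent of $(x_1,\dots,x_n,v,t)$.

Partition the $t$-axis into intervals of length $\lambda$. Let $U(t)$ be the quantile of $t$ under the Gaussian conditioned on the interval containing $t$. Put $\psi(t)=1$ if $U(t)<1/2$, and $\psi(t)=-1$ otherwise. The class is $H=\{h_s:s\in\mathcal C\}$, where

$$h_s=+1\iff\varphi_s<\tfrac12\big(1+\beta(-1)^{s_{j(v)}}\psi(t)\big).\tag{5}$$

Let $P_s$ be the Gaussian distribution labeled by $h_s$. Let $P_s^0$ be the Gaussian distribution labeled $+1$ exactly when $\varphi_s<1/2$. The two labels differ with probability $\beta/2$.

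**Lemma 10 (Boundary mass)** *For $5/M\le\delta\le3\lambda$, the probability that $h_s$ is not constant on the $\ell_q$ ball of radius $\delta$ around a Gaussian point is $\Theta(n\delta)$.*

**Proof** For the upper bound it suffices to take $q=\infty$. Since $\Phi$ is $0.4$-Lipschitz, the phase moves on the circle by at most $0.4(n+1)\delta+n/M\le n\delta$. So the label can change in only two ways.

First, the phase may lie within $n\delta$ of $0$ or of $(1\pm\beta)/2$. This has probability at most $6n\delta$.

Second, the phase may lie between the two values $(1\pm\beta)/2$ while $j(v)$ or $\psi(t)$ changes. The phase lies there with probability $\beta$. The index $j(v)$ can change with probability $O(n\delta)$. The function $\psi$ has two jumps per interval, so it can change with probability $O(\delta/\lambda)$. By independence, this case contributes $O(\beta n\delta+\beta\delta/\lambda)=O(n\delta)$.

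For the lower bound, move only $t$. With probability $\Omega(\beta\delta/\lambda)$, the phase lies between $(1\pm\beta)/2$ and $t$ is within $\delta$ of an interval endpoint. ■

Any classifier's robust loss is at least its boundary mass, and at most its boundary mass plus its ordinary loss. Since $2\delta_1+\delta_2\le3\lambda$, the lemma gives $\eta_P(2\delta_1+\delta_2)=O(1+\rho)\,\eta_P(\delta_2)$ for every $P$ with Gaussian marginal. By Claim 3 of ABV and uniform convergence over the finite class $H$, exhaustive search has ratio $O(1+\rho)$ with polynomially many samples.

**The corruption.** Given an example from $P_s$, let $\theta=y\beta(-1)^{s_{j(v)}}$. Move $t$ to the point $\widetilde t$ of the same interval whose quantile is

$$\widetilde U=U+\theta\min(U,1-U).\tag{6}$$

Call the resulting distribution $P_s'$. Define $\widetilde P_s$ in the same way, except that $t$ is left unchanged if its interval is not contained in $[-1/(2\lambda),1/(2\lambda)]$. The total variation distance between $\widetilde P_s$ and $P_s'$ is negligible.

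**Lemma 11** *The distribution $\widetilde P_s$ is a $(\beta^2/n)$-corruption of $P_s$ in every $\ell_q$ norm. Under $P_s'$, the variables $x_1,\dots,x_n,v,\widetilde t$ are independent standard Gaussians and $y$ is an independent fair sign. Moreover, $d_{\mathsf{TV}}(P_s,\widetilde P_s)\le2\beta$ for large $k$.*

**Proof** On an interval where $\widetilde P_s$ moves points, the Gaussian density varies by a factor of at most $e^{1/2}<2$. The conditional density there is thus at least $1/(2\lambda)$. Since $|\widetilde U-U|\le\beta/2$, we get $|\widetilde t-t|\le\beta\lambda=\beta^2/n$. No other coordinate moves.

By (5), the label $y$ has conditional probability $(1+\theta\psi(t))/2$ given $(x_1,\dots,x_n,v,t)$. The function $\psi$ has mean zero on each interval. So $y$ is a fair sign, independent of $x_1,\dots,x_n,v$ and of the interval containing $t$. Given all of these, $U$ has density $1+\theta\psi$. The right side of (6) is its distribution function, so $\widetilde U$ is uniform. This proves the second claim.

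Thus the label and all coordinates other than $x_0$ have the same joint law under $P_s'$ and $P_s^0$. Given them, the phase is uniform on an arc. The arc has length $(1\pm\beta)/2$ under $P_s'$ and length $1/2$ under $P_s^0$, and the two arcs are nested. Hence $d_{\mathsf{TV}}(P_s',P_s^0)\le\beta$. Adding $d_{\mathsf{TV}}(P_s^0,P_s)\le\beta/2$ and the negligible term proves the last claim. ■

The corrupted data depend on $s$ through both the phase and the bias. We must show that this dependence on the key leaks nothing.

**Lemma 12 (Pseudorandomness)** *For uniform $s\in\mathcal C$, polynomially many samples from $\widetilde P_s$ are computationally indistinguishable from Gaussian inputs with independent fair labels. The same holds for $P_s^0$.*

**Proof** Appendix B shows that polynomially many pairs

$$(a,b),\qquad a\sim\mathrm{Unif}(\mathbb Z_M^n),\quad b=\langle a,s\rangle/M+e \bmod 1,\quad e\sim\mathrm{Unif}[0,M^{-1/2}],\tag{7}$$

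are indistinguishable from uniform. We turn one such pair into one labeled example without knowing $s$.

Draw independent Gaussians $v,\widetilde t$ and a fair sign $y$, and let $j=j(v)$. For each $c\in\{0,1\}$, invert (6) under the hypothesis $s_j=c$. This determines $t$, and hence the arc $I_c$ of phases for which (5) gives the label $y$. Draw $f_c$ uniformly from $I_c$ and let $k_c=\lfloor Mf_c\rfloor$. With $\mathbf e_j$ the $j$th unit vector, put

$$a'=a-(k_1-k_0)\mathbf e_j \bmod M,\qquad b'=b+k_0/M \bmod 1 .$$

Draw each $x_i$, $i\ge1$, from the Gaussian conditioned on $\lfloor M\Phi(x_i)\rfloor=a_i'$. Set $x_0=\Phi^{-1}(b')$, and output $(x,v,\widetilde t)$ with label $y$.

If $(a,b)$ is uniform, then $(a',b')$ is uniform and independent of $(v,\widetilde t,y)$. The output is then Gaussian with an independent label.

Suppose instead that $(a,b)$ follows (7). Then $a'$ is uniform and independent of $(v,\widetilde t,y,f_0,f_1,e)$. Modulo 1, the phase of the output is

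$$b'-\frac{\langle a',s\rangle}M=e+\frac{k_0+(k_1-k_0)s_j}M=e+\frac{k_{s_j}}M .$$

This is within $M^{-1/2}$ of $e+f_{s_j}$ in total variation. Since $I_{s_j}$ has length at least $1/4$, the latter is within $4M^{-1/2}$ of $f_{s_j}$. By Lemma 11, the output is therefore negligibly close to $P_s'$, and hence to $\widetilde P_s$.

For $P_s^0$, use the same reduction with $I_0=I_1$ equal to the half circle determined by $y$. ■

**Proof of Theorem 9** For part 1, estimate the $n$ quantities

$$m_j=\mathbb E_P\big[y\,\psi(t)\,\mathbf 1[j(v)=j]\big]$$

to tolerance $\beta/(2n)$. Decode their signs and output the corresponding member of $H$, or any member if decoding fails.

Under $P_s$ we have $m_j=\beta(-1)^{s_j}/n$. Under any $P$ with Gaussian marginal, the absolute deviations from these values sum to at most $2L_P(h_s)$. If $L_P(h_s)\le1/C$, then at most $4n/(C\beta)=\gamma n$ signs are wrong, and the output is $h_s$.

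Now fix a norm and a radius $\delta$. If $\eta_P(\delta)\le1/C$, the minimizer of the robust loss has ordinary loss at most $1/C$, so the algorithm outputs it. Otherwise every output has robust loss at most $1\le C\eta_P(\delta)$.

For part 2, draw $s$ uniformly from $\mathcal C$ and consider two cases.

- If $\rho\ge\beta$, then $\delta_1=\beta^2/n$. Take $(P^*,\widetilde P)=(P_s,\widetilde P_s)$. Lemma 10 gives $\eta_{P^*}(\delta_2)=O(\beta^2/\rho)$.
- If $\rho<\beta$, take $P^*=\widetilde P=P_s^0$. Then $\eta_{P^*}(\delta_2)\le\beta/2+O(n\delta_2)=O(\beta)$.

In both cases $\eta_{P^*}(\delta_2)=O(1/(C+C^2\rho))$.

If $L_{P^*}(\widehat h)<1/4$, then Lemma 11 gives $L_{\widetilde P}(\widehat h)<1/4+2\beta\le0.45$. Were this to happen with non-negligible probability, testing $\widehat h$ on $n$ fresh examples would distinguish $\widetilde P$ from data with independent labels. That contradicts Lemma 12. ■

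## 5. No black-box conversion for arbitrary learners

Theorem 5 uses the learner's queries. We now show that merely running the learner is not enough.

A *black-box conversion* receives polynomially many examples from $\widetilde P$. It may run a learner $\mathsf A$ on polynomially many data sets of its choice and inspect the outputs. It has no other information about $H$, and its computation is unrestricted.

**Theorem 13** *Let $\delta_1\le\delta_2\le1$ be inverse polynomials in $n$. There is a distribution over $(H,\mathsf A,P^*,\widetilde P)$ with the following properties in every $\ell_q$ norm.*

1. *With probability $1-o(1)$, $\mathsf A$ is a test-robust learner for $H$ that uses polynomially many samples and has ratio $5$ and error $2^{-\Omega(n)}$, at every radius.*
2. *$\widetilde P$ is a $\delta_1$-corruption of $P^*$, and $\eta_{P^*}(\delta_2)\le n\delta_2$.*
3. *The output of every black-box conversion has $L_{P^*}(\widehat h)\ge1/2-o(1)$ with probability $1-o(1)$.*

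The adversary adds a faint hidden pattern to every input, and $\mathsf A$ refuses data that carry the pattern. Removing the pattern requires changing many coordinates, which destroys the label. The proof is in Appendix C.

## 6. Discussion

For SQ-learnable classes of classifiers on Gaussian inputs, the worst-case price of Euclidean train-and-test robustness is $\widetilde\Theta(C+C^2\rho)$, assuming LWE. The first term is already present without train-time perturbations. The second is due to them.

Several questions remain open.

- The upper and lower bounds differ by a factor $\sqrt{\log(C/\tau\varepsilon)}$ in the second term. For regression we have no matching lower bound.
- The lower bounds hold in every $\ell_q$ norm, but the upper bound is Euclidean. It extends to ellipsoidal norms by a linear change of variables. For other $\ell_q$ norms, comparing balls loses a polynomial factor in $n$. So Theorem 5 does not replace the $\ell_\infty$ halfspace algorithm of ABV, and we do not know whether the quadratic law holds for $\ell_\infty$.
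- Inserted outliers violate (2). It would be interesting to find a conversion that handles them together with perturbations.

## Appendix A. The Conversion: Proofs from Section 3

**Proof of Lemma 7** Let $G$ be the set of grid points of norm at most $B+2\delta_2$. Then $\log|G|=O(n\log(2+n+nB/\delta_2))$.

For $v\in G$, the votes $g_T(\mathsf{Pur}(v;r_i))$ are i.i.d. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $G$. Except with probability $\varepsilon$, for every $v\in G$ and every half-line, the fraction of votes in the half-line is within $1/10$ of its probability. Assume this event.

Fix $(x,y)$ with $\|x\|\le B$, and $u$ with $\|u\|\le\delta_2$. The point $v=[x+u]$ lies in $G$ and satisfies $\|v-x\|\le2\delta_2$. Hence

$$d_{\mathsf{TV}}(\mathsf{Pur}(v),\mathsf{Pur}(x))\le\frac{2\delta_2}{\sigma\sqrt{2\pi}}\le\frac1{10}.$$

Let $a=\widehat h(x+u)$ and suppose $a\ne y$. Let $I$ be the closed half-line that starts at $a$ and does not contain $y$. At least half the votes at $v$ lie in $I$, so $g_T(\mathsf{Pur}(x))\in I$ with probability at least $3/10$. On $I$ the loss is at least $\ell(a,y)$. Therefore

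$$\ell(\widehat h(x+u),y)\le\tfrac{10}3\,\mathbb E\,\ell(g_T(\mathsf{Pur}(x)),y).$$

Take the supremum over $u$ and the expectation over $P^*$. The event $\|x\|>B$ and the failure of the seeds each add at most $\varepsilon$. ■

Lemma 8 is a relative of the bound on Gaussian noise sensitivity by surface area (Ledoux, 1994). Its proof uses two known facts.

- If $\mu$ is log-concave, then $\mu_z$ is the image of $N(0,I)$ under a $\sigma$-Lipschitz map (Caffarelli, 2000).
- For independent standard Gaussians $Z,Z'$, a Lipschitz function $F$ and $p\in\{1,2\}$, we have $\mathbb E|F(Z)-F(Z')|^p\le2\,\mathbb E\|\nabla F(Z)\|^p$. For $p=2$ this is the Gaussian Poincaré inequality. For $p=1$ it holds with constant $\sqrt{\pi/2}$ (Pisier, 1986).

**Proof of Lemma 8** Let $(x,y)\sim P^*$ and $x'=\mathsf{Pur}(x)$. Given the intermediate point $z$, the inputs $x$ and $x'$ are independent samples from $\mu_z$. The two facts and the chain rule give, for every Lipschitz $f$,

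$$\mathbb E|f(x)-f(x')|^p\le2\sigma^p\,\mathbb E_\mu\|\nabla f\|^p.\tag{8}$$

We first extend this to a Borel function $w:\mathbb R^n\to[0,1]$. Let $\underline w(x)$ and $\overline w(x)$ be its infimum and supremum on the closed $\delta$-ball around $x$, and let $\omega=\overline w-\underline w$. Define

$$f_t(x)=\Big(1-\frac{\operatorname{dist}(x,\{w>t\})}{\delta}\Big)_+,\qquad f=\int_0^1f_t\,dt .$$

Each $f_t$ is $1/\delta$-Lipschitz. It equals its maximum value $1$ at $x$ when $t<\underline w(x)$, and its minimum value $0$ when $t\ge\overline w(x)$. In both cases its gradient at $x$ vanishes if it exists. It follows that $|f-w|\le\omega$ everywhere and $\|\nabla f\|\le\omega/\delta$ almost everywhere. By (8) and Minkowski's inequality,

$$\|w(x)-w(x')\|_{L^p}\le(2+2\sigma/\delta)\,\|\omega\|_{L^p(\mu)}.\tag{9}$$

Write $R=R_{P^*}(h,\delta)$. For regression, take $w=h$. Then $\omega(x)\le2\sup_{\|u\|\le\delta}|h(x+u)-y|$, so $\|\omega\|_{L^2}\le2\sqrt R$. By (9),

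$$\sqrt{L_Q(h)}\le\sqrt R+(4+4\sigma/\delta)\sqrt R .$$

For classification, take $w=c\circ h$ for a uniformly random map $c:\mathcal Y\to\{0,1\}$. If $\omega(x)\ne0$, then $h$ is not constant on the ball around $x$ and must err somewhere on it. So $\mathbb E\,\omega\le R$. Two distinct labels are separated by $c$ with probability $1/2$. Hence (9) gives $\Pr[h(x)\ne h(x')]\le(4+4\sigma/\delta)R$.

In both cases,

$$L_Q(h)\le(5+4\sigma/\delta)^pR .$$

Finally, let $W(x)=\sup_{\|u\|\le\delta}\ell(h(x+u),h(x))$. Applying (1) under $P^*$ gives $\mathbb E_\mu W\le4R$. Applying it under $Q$, which has the same marginal, gives

$$R_Q(h,\delta)\le2\,\mathbb E_\mu W+2L_Q(h)\le4(5+4\sigma/\delta)^pR .\qquad■$$

## Appendix B. LWE with a Codeword Secret: Proof from Section 4

We show that the pairs in (7) are indistinguishable from uniform, following Goldwasser et al. (2010). Draw a uniform matrix $D\in\mathbb Z_M^{k\times n}$ once, and make the following changes in order.

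1. Replace each $a$ by $D^\top c+\zeta$, with fresh $c\sim\mathrm{Unif}(\mathbb Z_M^k)$ and $\zeta\sim\chi^n$. This is indistinguishable by LWE, applied to each column of $D$ in turn. The second component is now $(\langle c,Ds\rangle+\langle\zeta,s\rangle)/M+e$.

2. Replace $\langle\zeta,s\rangle$ by a fresh $e'\sim\chi$. This shifts the second component by at most $(n+1)k/M$. Since $e$ is uniform on an interval of length $M^{-1/2}$, the statistical cost is at most $(n+1)kM^{-1/2}$ per sample, which is negligible.

3. The samples now depend on $s$ only through $Ds$. Since $M$ is prime, $s\mapsto Ds$ is a universal hash family. By the leftover hash lemma, $(D,Ds)$ is within $\sqrt{M^k/|\mathcal C|}\le2^{(k^2-\gamma k^3)/2}$ of $(D,r)$ for an independent uniform $r$. Replace $Ds$ by $r$.

4. By LWE, replace each $\langle c,r\rangle+e'$ by an independent uniform element of $\mathbb Z_M$. The second component is now independent of $a$ and within $M^{-1/2}$ of uniform on the circle. Replace it by a uniform point.

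5. Undo step 1, again by LWE.

The resulting pairs are uniform. ■

## Appendix C. Black-Box Conversions: Proof of Theorem 13

**The instance.** Include each coordinate in a set $S$ independently with probability $1/2$. The *cell* of a point is $c(x)=\operatorname{sign}(x_S)$. For each cell $c$, independently choose a uniform label $F(c)$ and a uniform vector $W(c)\in\{\pm1\}^{[n]\setminus S}$. Let $h=F\circ c$ and $H=\{h\}$.

Put $\theta=\delta_1/n$. For Gaussian $x$, let $\widetilde x=x+\theta w$. Here $w_S$ is a fresh uniform sign vector, which determines $c(\widetilde x)$, and the remaining coordinates of $w$ are $W(c(\widetilde x))$. Set $y=h(\widetilde x)$. Let $P^*$ and $\widetilde P$ be the laws of $(x,y)$ and $(\widetilde x,y)$.

We have $\|x-\widetilde x\|_q\le\delta_1$ for every $q$. If every $|x_i|$ exceeds $\delta_2$, then $h$ equals $y$ on the whole $\delta_2$-ball around $x$. So $\eta_{P^*}(\delta_2)\le n\delta_2$, which proves part 2.

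**The learner.** Define

$$Z(z)=\sum_{i\notin S}W(c(z))_i\operatorname{sign}(z_i),$$

so that $|Z|\le n$. The learner $\mathsf A$ takes $m=\lceil n/\theta^2\rceil$ labeled points. It *accepts*, and outputs $h$, if all of the following hold:

- (a) the points lie in distinct cells;
- (b) $h$ agrees with at least $3m/4$ of the labels;
- (c) the average of $Z$ over the points is at most $\theta n/160$.

Otherwise it outputs the constant $+1$.

Suppose $|S|\ge n/4$, which has probability $1-o(1)$. On Gaussian inputs $Z$ has mean zero. If $L_P(h)\le1/5$, then Hoeffding's inequality and a collision bound show that $\mathsf A$ accepts with probability $1-2^{-\Omega(n)}$. If $L_P(h)>1/5$, every output has ratio at most 5. This proves part 1.

**Every call is rejected.** Consider the run of the conversion in which every call is answered by the constant $+1$. We show that, with probability $1-o(1)$, these are the true answers.

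Two training examples share a cell with probability $(3/4)^n$. Up to a negligible error, we may therefore generate the experiment in another order. First draw the training triples $(x,w,y)$ with all components independent, and independently of $S$. Then define $F$ and $W$ on the training cells accordingly, and uniformly elsewhere. In this experiment, all points submitted by the conversion are independent of $S$.

Call a submitted point *old* if it shares a cell with a training example. Two sign vectors that differ in more than $\sqrt n$ places agree on $S$ with probability at most $2^{-\sqrt n}$. By union bounds, the following hold with probability $1-o(1)$:

- every old point differs from its training example in at most $\sqrt n$ signs;
- every training input has $\|\widetilde x\|_\infty\le n^{1/4}$;
- every training input has at least $n/5$ coordinates $i\notin S$ with $|\widetilde x_i|\ge0.6$.

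For the last item, note that each coordinate qualifies independently with probability more than $0.27$.

Condition on $S$, the observed training examples and the conversion's coins. The signs $w_i$ of the training examples are then independent, with means $\tanh(\theta\widetilde x_i)$. So, for large $n$, an old point $z$ has

$$\mathbb E\,Z(z)\ge\sum_{i\notin S}\tanh(\theta|\widetilde x_i|)-2\sqrt n\cdot\theta n^{1/4}\ge\frac{\theta n}{10}-2\theta n^{3/4}\ge\frac{\theta n}{20}.$$

Any other point has $\mathbb E\,Z=0$, and its submitted label agrees with $h$ with probability $1/2$.

Consider a call that satisfies (a). Its terms are conditionally independent. If fewer than $m/4$ of its points are old, the expected number of agreements is at most $5m/8$, so (b) fails except with probability $e^{-\Omega(m)}$. Otherwise the average of $Z$ has mean at least $\theta n/80$, so (c) fails except with probability $e^{-\Omega(m\theta^2)}=e^{-\Omega(n)}$. A union bound shows that all calls are rejected.

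**The output.** In this run, $\widehat h$ is independent of $F$ outside the polynomially many training cells. Condition also on the output and on $F$ in those cells, and assume $|S|\ge n/4$. The label of a test example is $F(c(\widetilde x))$, where $c(\widetilde x)$ is uniform over the $2^{|S|}$ cells. The joint law of $x$ and $c(\widetilde x)$ does not depend on $F$.

Thus $L_{P^*}(\widehat h)$ is a sum of independent contributions, one for each cell, each lying in $[0,2^{-|S|}]$. Each cell outside the training set contributes $2^{-|S|}/2$ in expectation. Hoeffding's inequality gives $L_{P^*}(\widehat h)\ge1/2-o(1)$ with probability $1-o(1)$, which proves part 3. ■
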